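# Minimizing polynomially bounded submodular functions in randomized polynomial time and linear space via the Lovász extension

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that an integer submodular function on $n$ elements with polynomially bounded values can be minimized in randomized polynomial time with $O(n)$ bits of memory. This is optimal up to a constant factor, and it is too little to store one ordering of the ground set. For values of $\ell$ bits and every fixed $k$, we obtain randomized time polynomial in $n$ and $\ell$ with $O(n\log^{(k)}n+\ell)$ bits, where $\log^{(k)}$ is the $k$-fold iterated logarithm. The algorithms sample from a Gibbs distribution of the Lovász extension, repeatedly forgetting most of the current point and drawing it again.

## 1 Introduction

This paper asks how much memory is needed to minimize a submodular function efficiently. For integer functions with polynomially bounded values, we show that randomized polynomial time needs and can be achieved with $\Theta(n)$ bits, where $n$ is the size of the ground set. For functions with large values we come within an iterated logarithm of this bound.

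The first polynomial algorithms [11] applied the ellipsoid method, exploiting the convexity of the Lovász extension [17]. The combinatorial algorithms of [13, 20] maintain a convex combination of up to $n$ extreme bases. Cutting plane algorithms [16], including the recent one of Ene and Nguyen [9], maintain matrices with at least $n^2$ entries.

Chudak and Nagano [7] observed that subgradient optimization of the Lovász extension gives a pseudo-polynomial algorithm that stores no collection of extreme bases. Faster algorithms of this kind appear in [6, 2]. Dadush, Végh and Zambelli [8] turn simple iterative methods into strongly polynomial ones, at the price of storing a digraph on the ground set. A recent fully combinatorial algorithm [23] also avoids explicit convex combinations. For general convex problems, the role of memory was raised in [22], and restricting it provably increases the number of queries [18, 5].

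Even the subgradient algorithms need about $n\log n$ bits at inverse polynomial accuracy. That is the size of an iterate, and also of the ordering on which the greedy algorithm runs. To the best of our knowledge, no earlier polynomial time algorithm for polynomially bounded functions uses $o(n\log n)$ bits. We show that room for a constant number of subsets is enough.

Let $f:2^V\to\mathbb Z$ be submodular and given by an evaluation oracle, with a known bound $|f|\le M$. Our algorithms are randomized and succeed with probability at least $2/3$.

* A set of value at most $\min f+\varepsilon M$ can be found in time polynomial in $n$, $1/\varepsilon$ and $\log M$, with $O(n+\log^2(1/\varepsilon)+\log M)$ bits (Theorem 3.6). For $M=n^{O(1)}$ this gives exact minimization in polynomial time with $O(n)$ bits (Corollary 3.7).
* Exact minimization with polynomially many queries needs $n-O(\log n)$ bits. This holds for $M=2n^3$, even if the queries and the output are not charged (Theorem 3.8).
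* For arbitrary $M$, let $\ell=\lceil\log(2nM)\rceil$. For $1\le k\le\log^*n$, a minimizer can be found in time $(n\ell)^{O(k)}$ with $O(n+n\log^{(k)}n+k\ell)$ bits (Theorem 4.3).

We do not obtain polynomial time and $O(n+\ell)$ bits simultaneously for arbitrary $M$. The polynomials have large degree, and we make no claim of practicality.

The method is to sample a point $z$ from a Gibbs distribution of the Lovász extension. Given one level set of $z$, the coordinates above and below that level are independent. We may therefore remember only two level sets near the median and recursively redraw the rest when it is needed. The difficulty is that the mixing times of the nested samplers multiply. We control their product with an inequality for the Lovász extension (Lemma 3.2) and one noisy bit per coordinate. Together these make each mixing time depend, up to logarithms, only on a ratio of two lengths. The product of the ratios along the recursion is polynomial.

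Several ingredients have precedents. Optimization by sampling follows Kalai and Vempala [14], and recomputation between checkpoints is standard in space-bounded computation [3]. Conditioning on a noisy observation to gain strong convexity is the idea of the proximal sampler [15]. Ascolani, Lavenant and Zanella [1] used triangular transport to prove entropy contraction for Gibbs samplers. Splitting a move by a partition of unity comes from domain decomposition [21], and we discretize by the argument of Holley and Stroock [12]. Section 4 adapts contraction and ring families [13, 20, 8] and the poset construction of [4] to small memory.

## 2 Preliminaries

Memory is counted in bits and includes the current query and its answer. Random bits are read once. We write $\log$ for the binary logarithm, and $\log^*n$ for the least $k$ with $\log^{(k)}n\le1$.

### 2.1 Submodular functions and the Lovász extension.

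A function $f$ is *submodular* if $f(X)+f(Y)\ge f(X\cup Y)+f(X\cap Y)$ for all $X,Y\subseteq V$. Let $f^*=\min f$, and call $\mathrm{ex}(X)=f(X)-f^*$ the *excess* of $X$. Since excesses are nonnegative,
$$\mathrm{ex}(X\cup Y),\ \mathrm{ex}(X\cap Y)\ \le\ \mathrm{ex}(X)+\mathrm{ex}(Y).\tag{1}$$
For disjoint $A,X\subseteq V$, the submodular function $Y\mapsto f(A\cup Y)$ on $2^X$ is called a *minor* of $f$.

Let $g$ be submodular with $g(\varnothing)=0$. Its Lovász extension at $x\ge0$ is
$$\widehat g(x)=\int_0^\infty g(\{v:x_v>\theta\})\,d\theta .$$
It equals the maximum of $\langle b,x\rangle$ over the base polytope $\mathbf B(g)$. If $x_{v_1}\ge x_{v_2}\ge\cdots$ and $C_j=\{v_1,\dots,v_j\}$, it also equals $\sum_jx_{v_j}(g(C_j)-g(C_{j-1}))$. See [10] for these facts.

### 2.2 Relative entropy and triangular maps.

We write $\mathrm{KL}(\rho\|\pi)=\mathbb E_\rho\ln(\rho/\pi)$. Applying the same random map to both distributions cannot increase it (data processing). Their total variation distance is at most $\sqrt{\mathrm{KL}(\rho\|\pi)/2}$ (Pinsker's inequality).

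A map $T$ on a cube is *triangular* if $T_v(z)$ depends only on $z_v$ and earlier coordinates, in a fixed order. Suppose each $T_v$ is continuous, and piecewise continuously differentiable in $z_v$ with $\partial_vT_v>0$. If $z$ has density $\rho$, then the density of its image, at the point $T(z)$, is $\rho(z)/\prod_v\partial_vT_v(z)$.

For any two positive continuous densities $\rho,\pi$ on a closed cube, such a map sends $\rho$ to $\pi$. It is the *Knothe map*, obtained by matching conditional distribution functions one coordinate at a time [19, §2.3].

## 3 Submodular function minimization in linear space

Fix $\varepsilon\in(0,1]$. Let $K=2^L$ be the least power of two that is at least $(100n/\varepsilon)^2$ and at least a sufficiently large absolute constant. Put $\beta=1/(4M)$.

### 3.1 A Gibbs distribution.

Our subproblems are *windows*. A window consists of

* disjoint sets $A,X\subseteq V$;
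* an interval $I=[a,a']\subseteq[0,K]$ with integer ends;
* a power of two $W$ with $2\le W\le K$ and $a'-a\le W$;
* for each $v\in X$, a weight $\psi_v$ that is a product of at most $\log(2K/W)$ affine functions. Each factor takes values in $[\frac13,\frac23]$ on $I$, and one of them has slope $\pm\frac1{3W}$.

The distribution $\pi$ of the window has density on $I^X$ proportional to
$$\exp\Big(-\beta\sum_{j\in\mathbb Z,\ a<j<a'}f\big(A\cup\{v\in X:z_v>j\}\big)\Big)\prod_{v\in X}\psi_v(z_v).\tag{2}$$
A positive affine function $p$ has $(-\ln p)''=(p'/p)^2$. Hence
$$(-\ln\psi_v)''\ge\frac1{4W^2}\quad\text{on }I.\tag{3}$$
The *root window* has $A=\varnothing$, $X=V$, $I=[0,K]$, $W=K$ and $\psi_v(x)=(1+x/K)/3$. We call the intervals $[j,j+1]$ *cells*.

**Lemma 3.1** *If $z$ is drawn from the root window, then with probability at least $0.99$ some set $\{v:z_v>j\}$, $j\in\{1,\dots,K-1\}$, has excess at most $\varepsilon M$.*

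Proof: Consider the unit cube in which the elements of a minimizer lie in the top cell and all others lie in the bottom cell. There (2) is at least $3^{-n}e^{-\beta(K-1)f^*}$. Where the conclusion fails, (2) is at most $(2/3)^ne^{-\beta(K-1)(f^*+\varepsilon M)}$. So the failure probability is at most $(2K)^ne^{-(K-1)\varepsilon/4}$. The claim follows from $(K-1)\varepsilon/4\ge12n\sqrt K$ and $\ln(2K)\le2\sqrt K$. □

### 3.2 Splitting a move.

The next lemma is the central use of submodularity. It divides a short move from $z$ towards $z'$ into two moves, in proportions that depend on the height of each coordinate. The total gain guaranteed by convexity is preserved.

**Lemma 3.2** *Let $g$ be submodular on $X$ with $g(\varnothing)=0$, and let $z,z'\in[0,W]^X$. Let $\chi_0,\chi_1:\mathbb R\to[0,1]$ be $\frac1w$-Lipschitz with $\chi_0+\chi_1=1$, and let $0\le t\le(1+W/w)^{-1}$. Define $x^s_v=z_v+t\chi_s(z_v)(z'_v-z_v)$ for $s=0,1$. Then*
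$$\widehat g(x^0)+\widehat g(x^1)\le(2-t)\,\widehat g(z)+t\,\widehat g(z').$$

Proof: Order $X$ so that $z_{v_1}\ge z_{v_2}\ge\cdots$, and let $C_j=\{v_1,\dots,v_j\}$. Write $x|C$ for $x$ with the coordinates outside $C$ set to zero. Define
$$\Delta_j(x)=\widehat g(x|C_j)-\widehat g(x|C_{j-1})=\int_0^{x_{v_j}}\big(g(Y_\theta\cup\{v_j\})-g(Y_\theta)\big)\,d\theta,$$
where $Y_\theta=\{u\in C_{j-1}:x_u>\theta\}$. Then $\widehat g(x)=\sum_j\Delta_j(x)$. By submodularity, lowering coordinates in $C_{j-1}$ cannot decrease $\Delta_j(x)$.

Fix $s$ and $j$, and put $\tau=t\chi_s(z_{v_j})$. For $y\in[0,W]$, the function $r\mapsto r+t\chi_s(r)(y-r)$ is nondecreasing on $[0,W]$, since its derivative is at least $1-t-tW/w$. Therefore
$$x^s_u\ge(1-\tau)z_{v_j}+\tau z'_u\qquad(u\in C_j),$$
with equality for $u=v_j$. For $c\ge0$ we have $\widehat g((c\mathbf 1+\tau z')|C)=c\,g(C)+\tau\,\widehat g(z'|C)$. Consequently
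$$\Delta_j(x^s)\le(1-\tau)\,z_{v_j}\big(g(C_j)-g(C_{j-1})\big)+\tau\,\Delta_j(z').$$
The two values of $\tau$ for $s=0,1$ add up to $t$. Summing over $s$ and $j$ proves the lemma. □

### 3.3 Observing a point.

Consider a window with $W\ge4$ and a power of two $w$ with $1\le w\le W/4$. Put $R=W/w$. The *blocks* are the intervals $J_c=[(c-1)w,(c+1)w]$ for $c\in\mathbb Z$. The blocks of either parity tile the line. On $J_c$ define
$$p_c(x)=\frac13+\frac{x-(c-1)w}{6w}\in\Big[\frac13,\frac23\Big].$$
For $s\in\{0,1\}$, the *observation* $O_s$ of a point $z$ records two things for each $v\in X$:

* the index $c\equiv s\pmod2$ of the block containing $z_v$;
* an independent bit $y_v$, equal to $1$ with probability $p_c(z_v)$.

We write $O_s\rho$ for the law of the observation when $z\sim\rho$.

**Lemma 3.3** *For every bounded probability density $\rho$ on $I^X$,*
$$\frac12\sum_{s=0,1}\mathrm{KL}(O_s\rho\,\|\,O_s\pi)\le\Big(1-\frac1{1200R^2}\Big)\mathrm{KL}(\rho\|\pi).$$

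Proof: Translate the line, together with the blocks, so that $a=0$. Let $g(Y)=f(A\cup Y)-f(A)$ and $\varphi_v=-\ln\psi_v$. Let $\pi^\circ$ have density proportional to $e^{-\Phi}$ on $I^X$, where
$$\Phi(z)=\beta\,\widehat g(z)+\sum_v\varphi_v(z_v).$$
Put $t=1/(80R^2)$. We first prove, for positive continuous $\rho$, that
$$\sum_s\mathrm{KL}(O_s\rho\,\|\,O_s\pi^\circ)\le(2-t)\,\mathrm{KL}(\rho\|\pi^\circ).\tag{4}$$

Let $T$ be the Knothe map from $\rho$ to $\pi^\circ$, and let $d=T(z)-z$. Then $|d_v|\le W$. The change of variables formula gives
$$\mathbb E_\rho\Big[\Phi(Tz)-\Phi(z)-\sum_v\ln\partial_vT_v\Big]=-\mathrm{KL}(\rho\|\pi^\circ).\tag{5}$$

Let $\chi_s(x)$ be the distance from $x$ to the nearest end of a block of parity $s$, divided by $w$. Then $\chi_0+\chi_1=1$, and $|\chi_s'|=1/w$ almost everywhere. Define the triangular maps
$$T^s_v(z)=z_v+t\chi_s(z_v)\,d_v .$$
They take values in $I^X$ and satisfy $\partial_vT^s_v\ge1-t-tR>0$. Since $tR<1$, the map $T^s$ keeps every coordinate in its block of parity $s$.

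Draw $z\sim\rho$ and its observation $o$ of parity $s$. Compare the law of $(T^sz,o)$ with the joint law of a point from $\pi^\circ$ and its observation. Data processing, applied to the projection onto $o$, gives
$$\mathrm{KL}(O_s\rho\|O_s\pi^\circ)\le\mathrm{KL}(\rho\|\pi^\circ)+\mathbb E_\rho\Big[\Phi(T^sz)-\Phi(z)-\sum_v\ln\partial_vT^s_v+\sum_v\kappa^s_v\Big].\tag{6}$$
Here $\kappa_v^s$ is the relative entropy between bits of means $p_c(z_v)$ and $p_c(T^s_vz)$, where $J_c$ is their common block. We bound the terms of (6), summed over $s$.

(a) By Lemma 3.2,
$$\sum_s\big(\widehat g(T^sz)-\widehat g(z)\big)\le t\big(\widehat g(Tz)-\widehat g(z)\big).$$

(b) Put $\tau=t\chi_s(z_v)\le\frac12$. By (3),
$$\varphi_v(z_v+\tau d_v)-\varphi_v(z_v)\le\tau\big(\varphi_v(T_vz)-\varphi_v(z_v)\big)-\frac{\tau d_v^2}{16W^2}.$$
Summing over $s$ replaces $\tau$ by $t$ on the right.

(c) Put $\alpha=t\chi_s'(z_v)d_v$, so that $|\alpha|\le\frac1{80}$. We have
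$$\partial_vT^s_v=\tau\,\partial_vT_v+(1-\tau)\Big(1+\frac\alpha{1-\tau}\Big).$$
Use concavity of the logarithm, and $\ln(1+x)\ge x-x^2$ for $|x|\le\frac12$. This gives $\ln\partial_vT_v^s\ge\tau\ln\partial_vT_v+\alpha-2\alpha^2$. The two values of $\alpha$ cancel, so
$$\sum_s\ln\partial_vT^s_v\ge t\ln\partial_vT_v-\frac{4t^2d_v^2}{w^2}.$$

(d) Bits of means $p,q$ have relative entropy at most $(p-q)^2/(q(1-q))$. Thus $\sum_s\kappa_v^s\le t^2d_v^2/(4w^2)$.

Combining these bounds with (5) and (6),
$$\sum_s\mathrm{KL}(O_s\rho\|O_s\pi^\circ)\le(2-t)\,\mathrm{KL}(\rho\|\pi^\circ)+\Big(\frac{5t^2}{w^2}-\frac t{16W^2}\Big)\mathbb E_\rho\|d\|_2^2 .$$
The last coefficient is zero, which proves (4).

We now pass from $\pi^\circ$ to $\pi$. Almost everywhere, the sum in (2) equals $\widehat g(\lfloor z\rfloor)$ plus a constant. Every $b\in\mathbf B(g)$ satisfies $g(X)-g(X\setminus Y)\le b(Y)\le g(Y)$, so $|b(Y)|\le2M$ for all $Y$. Hence $\beta|\widehat g(z)-\widehat g(\lfloor z\rfloor)|\le\frac12$, and $e^{-1}\le\pi/\pi^\circ\le e$.

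Let $\Psi(x,c)=x\ln(x/c)-x+c\ge0$. For $\nu\in\{\pi,\pi^\circ\}$ and a bounded function $\xi\ge0$, define
$$E^\nu(\xi)=\inf_{c>0}\mathbb E\,\Psi(\xi(z),c),\qquad E_s^\nu(\xi)=\inf_{c(\cdot)>0}\mathbb E\,\Psi(\xi(z),c(o)),$$
where $z\sim\nu$ and $o$ is its observation of parity $s$. The infima are given by the mean and the conditional mean of $\xi$. If $\xi\nu$ is a probability density, then
$$E^\nu(\xi)=\mathrm{KL}(\xi\nu\|\nu),\qquad E_s^\nu(\xi)=\mathrm{KL}(\xi\nu\|\nu)-\mathrm{KL}(O_s(\xi\nu)\|O_s\nu).$$
So (4) says that $\sum_sE_s^{\pi^\circ}(\xi)\ge tE^{\pi^\circ}(\xi)$. Both sides are homogeneous in $\xi$ and continuous under bounded convergence almost everywhere. The inequality therefore holds for all bounded $\xi\ge0$. Since $\Psi\ge0$,
$$\sum_sE_s^\pi(\xi)\ge e^{-1}\sum_sE_s^{\pi^\circ}(\xi)\ge e^{-1}t\,E^{\pi^\circ}(\xi)\ge e^{-2}t\,E^\pi(\xi).$$
Take $\xi=\rho/\pi$ and use $160e^2<1200$. □

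An observation may be too long to store, so we shorten it. Let $J_c$ be the lowest block of parity $s$ such that at least half of $X$ lies in it or below it. Let $X^-,X^0,X^+$ be the elements below, in and above $J_c$. The *summary* consists of $s$, $c$, these three sets, and the bits $y_v$ for $v\in X^0$. It takes $O(|X|+L)$ bits, and $|X^-|,|X^+|\le|X|/2$.

**Lemma 3.4** *Given a summary, the coordinates of $z\sim\pi$ in $X^-$, $X^0$ and $X^+$ form three independent vectors, each with the distribution of a window. The windows of $X^-$ and $X^+$ have parameter $W$, and that of $X^0$ has parameter $2w$. Given a full observation, the same holds with one window of parameter $2w$ for each occupied block.*

Proof: The median condition depends only on the sizes of the three sets. Conditioning therefore just confines them to the parts of $I$ below, in and above $J_c$, and multiplies $\psi_v$ by $p_c$ or $1-p_c$ for $v\in X^0$. The new factor has slope $\pm1/(3\cdot2w)$, and $2w\le W/2$.

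In (2), a term for which $j$ is an end of $J_c$ is now constant. Every other term involves the coordinates of only one of the three sets. We obtain three windows, with $A$ replaced by $A\cup X^0\cup X^+$, $A\cup X^+$ and $A$, respectively. The argument for a full observation is the same. □

We call the windows of $X^-$ and $X^+$ *lateral*, and the windows of parameter $2w$ *central*.

### 3.4 The recursive sampler.

The procedure $\mathsf{Sample}$ receives a window and a *level* $i$ such that $|X|\le n/2^i$. The root has level $0$. The procedure does not store its output. It *reports* the pairs $(v,z_v)$ one at a time, in nondecreasing order of cells. Let
$$\iota=\lceil\log L\rceil,\qquad r_i=2+\Big\lceil\frac L{(i+1)^2}\Big\rceil .$$

1. If $W=2$, sample directly, as described below, and return.
2. If $i<\iota$, put $w=\max\{1,W2^{-r_i}\}$ and let a *state* be a summary. If $i=\iota$, put $w=1$ and let a state be a parity together with a full observation.
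3. Start from the state of parity $0$ in which all elements lie in the block containing the lowest cell of $I$ and all bits are $1$.
4. Repeat $N=3600(W/w)^2L^2$ times. Choose a uniform parity $s$. Call $\mathsf{Sample}$ on the nonempty windows of the current state, from bottom to top, using level $i+1$ for lateral windows and level $i$ for central ones. From their reports build a new state of parity $s$, which then replaces the old one.
5. Call $\mathsf{Sample}$ once more on the windows of the current state, and forward the reports.

A summary can be built in one pass over the reports. Give the elements of the current block the label $0$ and draw their bits. When a report from a higher block arrives, check whether fewer than half of the elements came before it. If so, relabel those elements $-$ and continue. Otherwise label all remaining elements $+$.

In Step 1, the interval has one or two cells. With one cell, the coordinates are independent. With two, assign each $v$ independently to a cell, with probability proportional to the integral of $\psi_v$ over it. Accept with probability $\exp(-\beta(f(A\cup X')+M))\ge e^{-1/2}$, where $X'$ is the set in the upper cell, and retry otherwise. Given the cells, the coordinates are independent with densities proportional to $\psi_v$.

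No real number needs to be generated. A report ends either at the root's output, where only its cell is used, or at one call that is executing Step 4. That call uses the cell and draws at most one bit, whose mean is affine in $z_v$ on the cell. Reporting the conditional mean of $z_v$ therefore gives the same distribution of states. We allow $L^2$ trials in Step 1 and round probabilities to $O(L^2)$ bits.

**Lemma 3.5** *On the root window, $\mathsf{Sample}$ makes $2^{O(L)}$ recursive calls in total and uses $O(n+L^2+\log M)$ bits. The reported cells are within total variation distance $2^{O(L)-L^2}$ of those of a point drawn from $\pi$.*

Proof: *Number of calls.* Consider a sequence of nested calls. At level $i<\iota$, a central step either reaches $W=2$ or reduces $\log W$ by $r_i-1\ge L/(i+1)^2$. Hence the sequence has at most $(i+1)^2+2$ calls of level $i$. It has at most two calls of level $\iota$, so its length is $O(\log^3L)$.

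We sum $\log(W/w)$ along the sequence. A central step replaces $W$ by $2w$, so the contributions of central steps telescope to at most $L+O(\log^3L)$. There is at most one lateral step at each level, and these contribute at most $\sum_{i<\iota}r_i\le2L+3\iota$.

A call has at most $3(N+1)$ children, except for a call of level $\iota$, which has at most $n(N+1)$ children, all of them leaves. The product of these bounds along the sequence is at most
$$n\,2^{O(L)}\big(O(L^2)\big)^{O(\log^3L)}=2^{O(L)}.$$
The number of leaves of a tree is at most the largest such product over its paths. This proves the first claim.

*Memory.* A call stores its old and new states and $O(L)$ further bits. States are stored relative to $X$, in the fixed order of $V$. Membership in the sets $A$ and $X$ of a descendant, and the factors of each $\psi_v$, are recovered by scanning the states of its ancestors. The calls of levels below $\iota$ use
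$$\sum_{i<\iota}\big((i+1)^2+2\big)\,O\big(n2^{-i}+L\big)=O(n+L^2)$$
bits. At level $\iota$ we have $|X|\le n/L$, so a full observation takes $O(n)$ bits. Each $\psi_v$ has $O(\log^3L)$ factors with $O(L)$-bit coefficients. Thus Step 1 takes polynomial time and $O(n+L^2+\log M)$ bits.

*Accuracy.* Suppose first that the children of a call sample exactly. Let $\rho_j$ be the law of the point they produce after $j$ updates of the state. The expression (2) varies by a factor of at most $e^{K/2}K^n$ on $I^X$, which has volume at most $K^n$. So the initial state has probability at least $e^{-K/2}K^{-2n}3^{-n}\ge e^{-K}$, given its parity. Hence $\mathrm{KL}(\rho_0\|\pi)\le K$.

By Lemma 3.4, an update observes the point, possibly discards part of the observation, and resamples from the conditional distribution under $\pi$. This operation preserves $\pi$. Data processing and Lemma 3.3 give
$$\mathrm{KL}(\rho_{j+1}\|\pi)\le\Big(1-\frac1{1200(W/w)^2}\Big)\mathrm{KL}(\rho_j\|\pi).$$
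Thus $\mathrm{KL}(\rho_N\|\pi)\le Ke^{-3L^2}$, and the output is within $2^{-L^2}$ of $\pi$ in total variation.

By coupling, replacing exact children with the actual ones adds at most the sum of their worst-case errors. Each rounded random choice and each truncated rejection loop adds at most $2^{-L^2}$. Induction over the recursion and the first claim finish the proof. □

While the root reports, we maintain the set of elements not yet reported. We evaluate $f$ on it initially and after each report, and keep the best set seen. Every level set in Lemma 3.1 occurs in this way. Since $L=O(\log(2n/\varepsilon))$, we obtain the following.

**Theorem 3.6** *Let $f:2^V\to\mathbb Z$ be submodular with a known bound $|f|\le M$, and let $\varepsilon\in(0,1]$. A randomized algorithm finds, with probability at least $2/3$, a set of value at most $f^*+\varepsilon M$. It makes $\mathrm{poly}(n,1/\varepsilon)$ oracle calls, takes $\mathrm{poly}(n,1/\varepsilon,\log M)$ time, and uses $O(n+\log^2(1/\varepsilon)+\log M)$ bits.*

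Repeating $r$ times and keeping the best set reduces the failure probability to $3^{-r}$. Taking $\varepsilon=1/(2M)$ gives an exact algorithm.

**Corollary 3.7** *Under the same assumptions, a minimizer can be found with probability at least $2/3$ in time $\mathrm{poly}(n,M)$ with $O(n+\log^2M)$ bits. For $M=n^{O(1)}$, this is polynomial time and $O(n)$ bits.*

### 3.5 A matching lower bound.

Writing down a query already takes $n$ bits, but the lower bound does not depend on this convention. Allow an algorithm to keep one of $2^\sigma$ states between queries. Each query is drawn from a distribution determined by the state and the step number. All other computation is free, and the output goes to a write-only tape.

**Theorem 3.8** *Let $n\ge2$. Suppose such an algorithm makes at most $q$ queries and minimizes every integer submodular function with $|f|\le2n^3$ with probability at least $2/3$. Then $\sigma\ge n-\log q-3$.*

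Proof: Fix $o\in V$. For $Z\subseteq V\setminus\{o\}$, let
$$f_Z(X)=-|X|(|X|-1)+2|Z|\cdot[o\in X]+n^2\,\big|(X\setminus\{o\})\triangle Z\big|.$$
All second differences of $f_Z$ equal $-2$, and its minimizers are exactly $Z$ and $Z\cup\{o\}$. Lowering either minimum value by $1$ preserves submodularity and makes that minimizer unique.

Choose $Z$ and the lowered set uniformly. Until it queries $Z$ or $Z\cup\{o\}$, the algorithm behaves as it does on $f_Z$. To succeed with probability $2/3$, it must therefore make such a query on $f_Z$ with probability at least $1/3$.

For a fixed step and state, the chance of such a query, averaged over $Z$, is $2^{1-n}$. Summing over steps and states gives $q\,2^{\sigma+1-n}\ge1/3$. □

## 4 Functions with large values

We now replace the dependence on $M$ in the running time by a dependence on $\ell=\lceil\log(2nM)\rceil$. Scaling algorithms normally store a partition into contracted groups and a digraph on the groups. We store a short chain instead, and recompute both objects from it.

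The algorithm is recursive, so let $f$ now denote a minor on $m$ elements. Fix a minimizer $S^*$ and a power of two $D$ with $2\le D\le2m$. A set *splits* $Q$ if it contains some but not all elements of $Q$. A *$\Gamma$-chain* is a sequence $C_0\subseteq\cdots\subseteq C_q$ with $q\le2D$ such that

* $C_0\subseteq S^*\subseteq C_q$, and every $C_i$ has excess at most $\Gamma$;
* $S^*$ splits no *large* slab, meaning a difference $C_i\setminus C_{i-1}$ with more than $\lceil m/D\rceil$ elements.

Such a chain takes $O(m\log D)$ bits.

### 4.1 A function of small range.

**Lemma 4.1** *Let a $\Gamma$-chain be given, where $\Gamma\le4M$ is a positive integer, and put $H=3m^4\Gamma$. There are a partition $Q_1,\dots,Q_p$ of $C_q\setminus C_0$ and an integer submodular function $h$ on $[p]=\{1,\dots,p\}$ with the following properties, where $\overline Y=C_0\cup\bigcup_{j\in Y}Q_j$.*

*(i) $S^*=\overline{Y^*}$ for a set $Y^*$ with $h(Y^*)=f^*$.*

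*(ii) $f^*\le h\le f^*+(p+1)H$, and $h(Y)=f(\overline Y)$ whenever $h(Y)<f^*+H$.*

*(iii) $\overline Y$ and $h(Y)$ can be computed in polynomial time with $O(m+\ell)$ additional bits, apart from $\mathrm{poly}(m)$ exact minimizations of minors on at most $m/D$ elements. If $D\ge m$, no such minimization is needed.*

Proof: *The classes.* Each large slab is one class. In any other slab $C_i\setminus C_{i-1}$, two elements are in the same class if no set $S$ with
$$C_{i-1}\subseteq S\subseteq C_i,\qquad f(S)\le f(C_i)+\Gamma\tag{7}$$
contains exactly one of them. This is tested by two minimizations of minors on at most $m/D$ elements. By (1), the set $C_{i-1}\cup(S^*\cap C_i)$ satisfies (7), so $S^*$ splits no class. Any two classes are separated by a set of excess at most $2\Gamma$ that splits no class, namely a chain member or a set in (7).

*Their order.* Start with $P=C_0$. Repeatedly add the class that gives the smallest value of $f$, breaking ties by least element. This defines $Q_1,\dots,Q_p$.

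Each addition raises the excess by at most $2m\Gamma$. To see this, start with $Z=C_q$. While $Z\setminus P$ contains two classes, intersect $Z$ with a set that separates them, as above. At the end $Z\setminus P$ is one class, and (1) gives $\mathrm{ex}(P\cup Z)\le\mathrm{ex}(P)+2m\Gamma$.

Define $g(Y)=f(\overline Y)$, and let $Y^*$ correspond to $S^*$. Every prefix $[j]$, including the empty one, has excess at most $\Lambda=3m^2\Gamma$ under $g$.

*The closed sets.* For $j\in[p]$, start with $Y=[j]$. For $u=j-1,\dots,1$, delete $u$ from $Y$ if $g(Y\setminus\{u\})\le g(Y)+\Lambda$. Call the result $F_j$. It contains $j$ and has excess at most $p\Lambda$.

If $j\in Y^*$, then $F_j\subseteq Y^*$. Indeed, when an element $u\notin Y^*$ is examined, we have $Y\subseteq[u]\cup Y^*$ by induction. Submodularity and (1) give
$$g(Y\setminus\{u\})-g(Y)\le g([u-1]\cup Y^*)-g([u]\cup Y^*)\le\Lambda,$$
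so $u$ is deleted.

Call $Y$ *closed* if $F_j\subseteq Y$ for all $j\in Y$. Closed sets are preserved by unions and intersections, and $Y^*$ is closed. A nonempty closed set is a union of at most $p$ sets $F_j$. Thus every closed set has excess at most $H$. Let $\mathrm{cl}(Y)$ be the least closed superset of $Y$, and define
$$h(Y)=g(\mathrm{cl}(Y))+H\,|\mathrm{cl}(Y)\setminus Y|.$$
On closed sets, $G(Z)=g(Z)+H|Z|$ is monotone and submodular. Closure commutes with unions, and $\mathrm{cl}(Y\cap Y')\subseteq\mathrm{cl}(Y)\cap\mathrm{cl}(Y')$. Hence $h(Y)=G(\mathrm{cl}(Y))-H|Y|$ is submodular. Properties (i) and (ii) follow from its definition.

For (iii), we recompute the classes, their order and the sets $F_j$ whenever they are needed. The closure takes one pass over $j=p,\dots,1$. These routines are nested to constant depth, and each keeps a constant number of subsets and numbers. □

### 4.2 Scaling.

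**Lemma 4.2** *In the setting of Lemma 4.1, a $\frac\Gamma2$-chain can be built from $\mathrm{poly}(m)$ minimizations of minors of $h$, each to additive error $\gamma=\Gamma/(10mD^2)$. The construction uses $O(m\log D+\ell)$ bits besides its subroutines.*

Proof: We may assume $p\ge1$, since otherwise $C_0=S^*$. In this proof, excess refers to $h$.

Find an approximate minimizer $Y_0$. A *test* approximately minimizes $h$ with one or two elements prescribed to be in or out. It *accepts* the resulting set if its value is at most $h(Y_0)+\gamma$. Accepted sets have excess at most $2\gamma$. A test accepts whenever $Y^*$ meets its prescription.

For each $j$, run the tests prescribing $j$ in and $j$ out. Let $B_0$ and $B_1$ be the intersection and the union of $Y_0$ and all accepted sets. Then $B_0\subseteq Y^*\subseteq B_1$, and both have excess at most $4m\gamma$.

Give $j$ the weight $|Q_j|$. We describe how to divide an interval $A\subseteq B$. Maintain $A\subseteq A'\subseteq B'\subseteq B$, initially with $A'=A$ and $B'=B$. Each of $A'\setminus A$ and $B\setminus B'$ will have at most half the weight of $B\setminus A$.

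For each ordered pair in $B'\setminus A'$, run the test prescribing the first element in and the second out. If a set $S$ is accepted, replace $A'$ or $B'$ by $A'\cup(S\cap B')$, choosing one that preserves the weight condition, and start again. There are at most $p$ replacements. When no test accepts, $Y^*$ does not split $B'\setminus A'$.

To bound the excesses, consider the map $\phi(Z)=A'\cup(Z\cap B')$. Initially $\mathrm{ex}(\phi(Z))\le\mathrm{ex}(Z)+\mathrm{ex}(A)+\mathrm{ex}(B)$ for all $Z$. A replacement changes $\phi$ into $Z\mapsto\phi(S\cup Z)$ or $Z\mapsto\phi(S\cap Z)$, which adds at most $2\gamma$ to this bound. Since $A'=\phi(A)$ and $B'=\phi(B)$, their final excesses are at most
$$3\max\{\mathrm{ex}(A),\mathrm{ex}(B)\}+2m\gamma .$$

Divide $B_0\subseteq B_1$ in this way, then divide the two outer parts, and continue for $\log D$ rounds in all. The resulting chain has fewer than $2D$ slabs. Each slab has weight at most $m/D$ or is not split by $Y^*$. Every member has excess at most $3^{\log D}\cdot5m\gamma\le\Gamma/2<H$. By Lemma 4.1, its image under $Y\mapsto\overline Y$ is a $\frac\Gamma2$-chain for $f$. □

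**Theorem 4.3** *Let $f:2^V\to\mathbb Z$ be submodular with a known bound $|f|\le M$, let $\ell=\lceil\log(2nM)\rceil$, and let $1\le k\le\log^*n$. A randomized algorithm finds a minimizer with probability at least $2/3$ in time $(n\ell)^{O(k)}$ with $O(n+n\log^{(k)}n+k\ell)$ bits. The implied constants are absolute.*

Proof: Let $\Gamma$ be the least power of two that is at least $2M$. Any chain from $\varnothing$ to the whole ground set with $D$ slabs of nearly equal size is a $\Gamma$-chain. After $O(\ell)$ applications of Lemma 4.2 we have $\Gamma<1$, and $C_0$ is a minimizer.

Each approximate minimization applies Theorem 3.6 to a minor of $h-h(\varnothing)$, with bound $(p+1)H$ and $1/\varepsilon=(p+1)H/\gamma=\mathrm{poly}(m)$. It needs $O(m+\ell)$ bits. We repeat it $\Theta(n\ell)$ times and keep the best set. The exact minimizations in Lemma 4.1 are recursive calls. Thus one call uses $O(m\log D+\ell)$ bits of its own, takes $\mathrm{poly}(n,\ell)$ steps, and makes $\mathrm{poly}(n,\ell)$ recursive calls on at most $m/D$ elements.

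Let $b_1=\max\{1,\lceil\log^{(k)}n\rceil\}$ and $b_{j+1}=2^{b_j}$. At depth $j$, let $D$ be the smaller of $2^{b_j}$ and the least power of two that is at least $\max\{m,2\}$. Since $b_k\ge\log n$, the recursion has depth at most $k$. This gives the time bound.

The ground set at depth $j$ has at most $n_j$ elements, where $n_1=n$ and $n_{j+1}=n_j/b_{j+1}$. Hence
$$\sum_jn_jb_j\le nb_1+\sum_jn_j\le nb_1+2n,$$
which gives the memory bound.

As long as its oracle is answered correctly, each repeated application of Theorem 3.6 fails with probability $3^{-\Theta(n\ell)}$. There are $(n\ell)^{O(k)}$ applications. With a suitable constant in the number of repetitions, all of them succeed with probability at least $2/3$. A run that would exceed the stated resources after a failure is aborted. □

For $k=\log^*n$, the theorem gives $O(n+\ell\log^*n)$ bits and time $(n\ell)^{O(\log^*n)}$. The recursion is needed only to recover the classes of Lemma 4.1. We do not know whether it can be avoided, or whether exponentially large values force superlinear memory in polynomial time.
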